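# SBIL: Minimax Inference for a Sparse Latent Layer beneath Dense Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loadings of a sparse singular vector or principal component indicate which responses belong to a latent factor. Existing debiased intervals cover either the leading layer, or all layers when every layer is sparse. We study the case where only the layer of interest is sparse. For dimension $N$, sample size of order $n$ and sparsity $s\le N^{1/2-\epsilon}$, put $\gamma^2=s\log N/n$ and $\kappa^2=1+N/n$. The minimax length of a confidence interval for one loading has order $n^{-1/2}+\gamma^2$ in the first layer. In each fixed later layer it has order $\kappa n^{-1/2}+\gamma\min(1,\kappa\gamma)$, truncated at one. Thus root-$n$ inference on the second layer is possible exactly when $N=O(n)$. There is also a regime in which the second layer can be estimated as accurately as the first, yet no debiasing is possible. A third term appears when the number of earlier layers diverges. The rates are attained by a new method, sequentially balanced inference for layers (SBIL), which needs no sparse inverse Hessian, low rank or factor orthogonality. The results cover principal component analysis and multi-response regression with known design covariance.

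## 1 Introduction

A sparse singular value decomposition describes the association between many features and many responses through a few interpretable layers. Zheng, Zhou, Fan and Lv [24] and Zheng, Zhou and Lv [25] developed the SOFARI and SOFARI-R procedures for inference on the left and right factors of such layers. They assume that the coefficient matrix has low rank, that all layers are sparse, and that the latent factors are nearly orthogonal. In principal component analysis (PCA), Janková and van de Geer [12] do not need sparsity of all components. However, they treat only the first component, and they require a sparse inverse Hessian.

Both [24] and [25] raise the question of whether inference of this second kind extends to later components, or whether noise from the earlier layers prevents it. The question matters whenever a localized factor lies below a diffuse one, as a sector factor may lie below a market factor.

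In this paper we answer it by finding the minimax length of confidence intervals when only the $k$th layer is sparse. For fixed $k\ge2$ and $n\le N\le n^2$, write $S=s\log N$. The length has three phases, shown in Table 1.

**Table 1.** Minimax interval length for one loading.

| Range of $S=s\log N$ | First layer | Fixed later layer |
|---|---|---|
| $S\le\max(\sqrt n,N/n)$ | $n^{-1/2}+S/n$ | $\sqrt N/n$ |
| $\sqrt n\le S\le n^2/N$ | $S/n$ | $S\sqrt N/n^{3/2}$ |
| $S\ge\max(n^2/N,N/n)$ | $S/n$ | $\sqrt{S/n}$ |

A single dense earlier layer therefore makes the dimension enter polynomially. This effect can be invisible in estimation. In the last phase, the whole vector can be estimated at the usual sparse rate $\sqrt{S/n}$, but no single loading can be determined more accurately.

We also identify which sparsity assumptions matter. Later layers may be arbitrary at no cost. Earlier layers cost nothing if their support has size $o(n/\log N)$, and they impose the full cost once its size is a constant multiple of $n$.

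The main difficulty in the upper bound is that the Hessian at an interior eigenvector is indefinite and its inverse may be dense. We build the correction vector one observation at a time, so that it acts as an inverse on a small dictionary of directions. For the lower bound, we hide two correlations on one unknown support. One is carried by an observed variable and the other by a dense latent factor, and the loading changes by their product.

Several lines of work are related. Cai and Guo [3] established the length $n^{-1/2}+S/n$ in sparse linear regression; see Xie and Huang [22] for recent results on general loadings. Laha et al. [16] debias the leading sparse canonical directions. Koltchinskii, Löffler and Nickl [13] give efficient inference without sparsity when the effective rank is $o(n)$. Vu and Lei [21] study estimation when the whole leading subspace is sparse, and Kumar et al. [15] show that approximate deflation can destroy sparsity even then. None of these gives interval lengths for a sparse layer below dense ones when $N\gg n$.

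Our construction borrows the following ideas.

- The approximate inverse follows Zhang and Zhang [23] and Javanmard and Montanari [11].
- Predictable debiasing weights appear in Deshpande et al. [7].
- The recursion is a form of Blackwell approachability [2] with an exponential potential [4] and multiple learning rates [14].
- Products of independent samples are a standard way to estimate quadratic quantities [5].
- The lower bound uses the truncated second moment method [10].

Section 2 introduces the two variants of SBIL. Section 3 gives their asymptotic theory and the minimax theorem, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Sequentially balanced inference for latent layers

### 2.1 SBIL$_s$ under sparse earlier layers

We observe $6n$ independent copies of a pair $(z,z')$ of random vectors in $\mathbb R^N$. Put
$$A=(zz'^T+z'z^T)/2,\qquad M=\mathbb EA .$$
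Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$, with unit eigenvectors $v_j$. Let $P_j$ be the projection onto $v_1,\dots,v_j$. Write $(\lambda,v)=(\lambda_k,v_k)$. The target is $a^Tv$ for a given unit vector $a$.

**Example 1 (PCA).** If $z=z'$ is centered, then $M$ is its covariance matrix.

**Example 2 (multi-response regression).** Let $y=\mathbf C^Tx+e$, where $\mathbf C=\sum_jd_jl_jr_j^T$ is $p\times q$. The design covariance $\Sigma_x$ is known. The noise is centered, independent of $x$, and has unknown covariance. With $N=p+q$, $z=(2\Sigma_x^{-1}x,0)$ and $z'=(0,y)$,
$$M=\begin{pmatrix}0&\mathbf C\\ \mathbf C^T&0\end{pmatrix},\qquad \lambda_k=d_k,\qquad v_k=(l_k,r_k)/\sqrt2 .$$

The fixed design of [25] cannot be kept once dense layers are allowed and $p>n+2$. Take a unit vector $\zeta\perp e_1,e_2$ in the kernel of the $n\times p$ design $X$, and a unit vector $b\in\operatorname{span}(e_1,e_2)$. For $\mathbf C=e_1e_1^T+e_2e_2^T+\zeta b^T$, the second layer is sparse and varies with $b$, while $X\mathbf C$ does not.

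Split the sample into six folds of size $n$. Let $\widehat M_j$ be the mean of $A$ over fold $j$, and let $E_j=\widehat M_j-M$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal S_m$ for the set of $m$-sparse unit vectors, and $\|x\|_{(m)}=\max_{t\in\mathcal S_m}t^Tx$. Define
$$\gamma=\sqrt{\frac{s\log N}{n}},\quad \kappa=\sqrt{1+\frac Nn},\quad \psi=(k\wedge s)\log\frac{ek}{k\wedge s},\quad \rho=\gamma+\kappa\sqrt{\frac\psi n}.$$

We are given a lower bound $g$ on the eigengap and an interval $\mathcal I=[\lambda_0-g/4,\lambda_0+g/4]$ containing $\lambda$. Both variants start from the candidate set
$$\mathcal K=\{(u,\mu)\in\mathcal S_s\times\mathcal I:\ \|(\widehat M_1-\mu I)u\|_{(2s)}\le C_0\gamma\}. \tag{1}$$
For an initial estimate $(u,\mu)$ and a vector $w\perp u$, put
$$\Pi=I-uu^T,\qquad H=M-\mu I,\qquad R(w)=\Pi(a-Hw).$$

**Proposition 1.** *For every unit vector $u$, real $\mu$ and $w\perp u$,*
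$$(u^Tv)(a^Tu-w^TMu)=a^Tv-R(w)^Tv+(\mu-\lambda)w^Tv .$$

So we need $R(w)$ to be small only in the directions along which $u$ may differ from $v$. We encode these by a *dictionary* $\mathcal D$. This is a finite family of unit vectors $d$ with weights $b_d$, closed under $d\mapsto-d$, such that
$$b_d=b_{-d}\ge1,\qquad \sum_de^{-b_d}\le1,\qquad \max_db_d=o(n). \tag{2}$$

Put $\omega_d=\sqrt{b_d/n}$. Given a matrix $T$ and a scale $\tau\ge1$, start from $S_0=0$ and run through the observations $A_1,\dots,A_n$ of fold 5:
$$\begin{aligned}
p_{i,d}&=\exp\{-b_d+\tau^{-1}\omega_d\,d^TS_{i-1}-C_1(i-1)\omega_d^2\},\\
f_i&=\Pi\sum_dp_{i,d}\,\omega_d\,d\Big/\sum_dp_{i,d}\,\omega_d^2,\\
w_i&=\Pi Tf_i/\|f_i\|\ \text{ if }\|f_i\|>L,\qquad w_i=0\ \text{ otherwise},\\
S_i&=S_{i-1}+\Pi\{a-(A_i-\mu I)w_i\}.
\end{aligned}\tag{3}$$
The debiased estimate is
$$\widehat\theta=a^Tu-\widehat w^T\widehat M_6u,\qquad \widehat w=n^{-1}\sum_{i=1}^nw_i. \tag{4}$$

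Every normalized direction $f_i/\|f_i\|$ used in (3) belongs to
$$\mathcal T=\{f/\|f\|:\ f\in\operatorname{conv}(\Pi d/\omega_d:d\in\mathcal D),\ \|f\|>L\}.$$
The next proposition shows that $T$ need not be close to an inverse of $H$. A positivity property on $\mathcal T$ is enough.

**Proposition 2.** *Assume Condition 1 below, and condition on folds 1–4. Suppose that $\mu$ is bounded, (2) holds, and*
$$t^TH\Pi Tt\ge1,\qquad \|Tt\|\le C\tau\qquad\text{for all }t\in\mathcal T. \tag{5}$$
*If $C_1$ is large enough, then $\|\widehat w\|\le C\tau$ and $\max_d|d^TR(\widehat w)|/\omega_d=O_P(\tau)$.*

The basic variant SBIL$_s$ applies when the earlier layers are jointly supported on $s_1$ coordinates.

1. Let $\widehat P$ maximize $\operatorname{tr}(\widehat M_2P)$ over projections of rank $k-1$ with at most $s_1$ nonzero rows. For $k=1$, set $\widehat P=0$.
2. Take any $(u,\mu)\in\mathcal K$ with $\|\widehat P(\widehat M_1-\mu I)u\|_{(2s)}\le C_0\gamma$.
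3. Compute (3) and (4) with $\tau=1$ and $T=2g^{-1}(2\widehat P-I)$. The dictionary consists of the signed coordinate vectors, with weights $2\log N$.

### 2.2 SBIL under arbitrary earlier layers

A dense earlier layer cannot in general be estimated when $N\gg n$. It may also have a localized part that passes the test in (1), so $\mathcal K$ need not be small. We will show that $\mathcal K$ nevertheless has local metric dimension $O(\psi)$. The general procedure uses this fact twice.

1. Let $\mathcal N$ be a maximal $C_2\gamma$-separated set of vectors $u$ occurring in $\mathcal K$, where $C_2=16C_0/g$.
2. Let $u$ minimize $\widehat Q(t)=t^T(\widehat M_2-\lambda_0I)(\widehat M_3-\lambda_0I)t$ over $t\in\mathcal N$. Choose $\mu$ with $(u,\mu)\in\mathcal K$.
3. Put $\mathcal N_0=\{u\}$ and $j_*=\lceil\log_2(1/\gamma)\rceil$. For $1\le j\le j_*$, let $\mathcal N_j\subset\mathcal N$ be a smallest $2^{-j}\rho$-cover of $\mathcal N\cap B(u,2^j\rho)$, where $B$ denotes a closed ball.
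4. Start from the coordinate dictionary. For each $1\le j\le j_*$, add all normalized differences of distinct points of $\mathcal N_0\cup\dots\cup\mathcal N_j$, with weight $C_3\psi j$.
5. Compute (3) and (4) with $\tau=\kappa$ and $T=2g^{-2}(\widehat M_4-\mu I)$.

In either variant, set $\widehat\theta=0$ if a required set is empty.

## 3 Asymptotic properties

### 3.1 Technical conditions

Throughout, $n,N\to\infty$ and $\gamma\to0$. The quantities $s$, $k$ and $s_1$ may depend on $n$.

**Condition 1.** The vectors $z,z'$ are centered, and $\|t^Tz\|_{\psi_2}\vee\|t^Tz'\|_{\psi_2}\le K\|t\|$ for all $t$.

**Condition 2.** The vector $v$ is $s$-sparse, $\lambda\in\mathcal I$, and $|\lambda_j-\lambda|\ge g$ for all $j\ne k$.

**Condition 3.** Either $k=1$, or $P_{k-1}$ has at most $s_1$ nonzero rows with $ks_1\log N=o(n)$.

Here $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms, and $K,g$ are fixed. The tuning constants $C_0,L,C_1,C_3$ are chosen large enough, in this order, as functions of $K$ and $g$. The letters $c,C$ denote positive constants. All probability bounds are uniform over the stated conditions.

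The interval $\mathcal I$ names the layer of interest. Some such label is natural, because a dense spike of bounded size cannot be reliably detected when $N/n$ is large [19]. Our lower bounds hold even with this information. Condition 3 is used only for SBIL$_s$. In Theorems 1 and 2, the sign of $v$ is chosen so that $u^Tv\ge0$.

### 3.2 Asymptotic theory of SBIL$_s$

**Theorem 1.** *Under Conditions 1–3, SBIL$_s$ satisfies*
$$\widehat\theta-a^Tv=-\widehat w^TE_6u+O_P(\gamma^2),$$
*and $\|\widehat w\|\le C$ with probability tending to one.*

The remainder is $o_P(n^{-1/2})$ when $s\log N=o(\sqrt n)$. No sparsity of the inverse Hessian or of $a$ is needed, and the remainder does not involve $s_1$.

### 3.3 Asymptotic theory of SBIL

**Theorem 2.** *Under Conditions 1 and 2, if $\rho\to0$, then SBIL satisfies*
$$\widehat\theta-a^Tv=-\widehat w^TE_6u+O_P\Big\{\gamma\min(1,\kappa\gamma)+\frac{\kappa^2\psi}{n}\Big\},$$
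*and $\|\widehat w\|\le C\kappa$ with probability tending to one. Consequently $\widehat\theta-a^Tv=O_P(\ell_n)$, where*
$$\ell_n=\frac{\kappa}{\sqrt n}+\gamma\min(1,\kappa\gamma)+\frac{\kappa^2\psi}{n}. \tag{6}$$

In both theorems, given folds 1–5, the leading term is a centered average of independent variables with $\psi_1$-norm $O(\tau)$. Let $\widehat\nu^2$ be the sample variance of $\widehat w^TAu$ on fold 6, and fix $\varepsilon>0$. Suppose the remainder is $o_P(\tau/\sqrt n)$. Then the central limit theorem and the law of large numbers show that
$$\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\max(\widehat\nu,\varepsilon\tau)/\sqrt n$$
has asymptotic coverage at least $1-\alpha$. For SBIL with fixed $k$, this applies when $N=o(n^2)$ and $s\log N=o(\sqrt n+N/n)$.

### 3.4 Minimax length of confidence intervals

Fix $\lambda_0=1$, $g\le1/20$, a sufficiently large $K$, and $\alpha\in(0,1/4)$. Consider either of the following classes of distributions satisfying Conditions 1 and 2:

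- Gaussian PCA, with $a$ a coordinate vector;
- Gaussian regression with $p=q$ and $\Sigma_x=I$, with $a$ a response coordinate vector.

Let $\mathcal L_k$ be the smallest worst-case expected length of an interval that covers $|a^Tv_k|$ with probability at least $1-\alpha$ throughout the class. Let $\mathcal L_k(s_1)$ be the same quantity for the subclass in which $P_{k-1}$ has at most $s_1$ nonzero rows.

**Theorem 3.** *Fix $\delta>0$. Suppose $s\ge6$, $s^{2+\delta}\le N$ and $k\le\min(n,N/100)$. For both classes, the following hold.*

*(a) $\mathcal L_1\asymp n^{-1/2}+\gamma^2$.*

*(b) For every $k\ge2$,*
$$1\wedge\Big\{\frac\kappa{\sqrt n}+\gamma\min(1,\kappa\gamma)\Big\}\ \lesssim\ \mathcal L_k\ \lesssim\ 1\wedge\ell_n .$$
*Moreover, $\mathcal L_k\asymp1\wedge\ell_n$ if $k$ is bounded, or $N=O(n)$, or $\kappa\psi=O(\sqrt n)$, or $k\ge s^{2+\delta}$.*

*(c) Let $k\ge2$ be fixed. If $s_1\ge2k$ and $s_1\log N=o(n)$, then $\mathcal L_k(s_1)\asymp\mathcal L_1$. If $s_1\ge13n$, then $\mathcal L_k(s_1)\asymp\mathcal L_k$.*

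Table 1 follows from (a) and (b). Under the assumptions of the theorem, root-$n$ intervals exist for the first layer exactly when $s\log N=O(\sqrt n)$. For any later layer they exist exactly when $N=O(n)$.

As an illustration, take $N=n^{3/2}$ and $s=n^{3/5}$, and ignore logarithms. Each of the first two layers can be estimated with Euclidean error $n^{-1/5}$. A loading of the first layer has an interval of length $n^{-2/5}$. For the second layer, the best possible length is $n^{-1/5}$.

## 4 Discussions

The noise accumulation anticipated in [24, 25] is an information-theoretic obstruction. It disappears when the earlier layers can be estimated consistently, however slowly. When they are unrestricted, one earlier layer already changes the rate of inference.

Several questions remain. For diverging $k<s^{2+\delta}$, we have not shown that the third term of (6) is necessary when it dominates. The initial estimates use exhaustive search, and the tuning uses $s$, $k$, $K$, $g$ and $\lambda_0$. Unlike [12], we make no claim of polynomial running time or efficient asymptotic variance. Shrinking eigengaps and unknown design covariance are not treated.

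## References

1. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
2. Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
3. Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
4. Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge.
5. Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
6. Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
7. Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
8. Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.
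9. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
10. Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
11. Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
12. Janková, J. and van de Geer, S. (2021). De-biased sparse PCA. *IEEE Trans. Inform. Theory* 67. arXiv:1801.10567.
13. Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48.
14. Koolen, W. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
15. Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
16. Laha, N., Huey, N., Coull, B. and Mukherjee, R. (2021). On statistical inference with high dimensional sparse CCA. arXiv:2109.11997.
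17. Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
18. Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
19. Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
20. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
21. Vu, V. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
22. Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.
23. Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
24. Zheng, Z., Zhou, X., Fan, Y. and Lv, J. (2023). SOFARI: high-dimensional manifold-based inference. arXiv:2309.15032.
25. Zheng, Z., Zhou, X. and Lv, J. (2025). SOFARI-R: high-dimensional manifold-based inference for latent responses. arXiv:2504.17874.

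# Supplementary Material

Section A proves the main results, and Section B proves the lemmas they use. "With high probability" means with probability tending to one. For a standard Gaussian vector $G$, put $W(\mathcal U)=\mathbb E\sup_{t\in\mathcal U}|G^Tt|$. We use the following published facts.

**(F1)** ([8, Theorem 5.5], with the majorizing measure theorem [17].) Let $Z_i$ be i.i.d. vectors with bounded sub-Gaussian norm, and let $\mathcal U$ lie in a ball of fixed radius about zero. For $x\ge1$, put $\varepsilon=\{W(\mathcal U)+\sqrt x\}/\sqrt n$. With probability at least $1-Ce^{-x}$,
$$\sup_{t\in\mathcal U}\Big|n^{-1}\sum_{i\le n}(t^TZ_i)^2-\mathbb E(t^TZ_1)^2\Big|\le C(\varepsilon+\varepsilon^2).$$

**(F2)** ([8, Theorem 3.5], with Bernstein's inequality and the entropy integral.) Let $D(t)$ be an average of $n$ i.i.d. centered processes whose increments have $\psi_1$-norm at most $\kappa\|t-t'\|$. Suppose $t_0\in\mathcal U\subset B(t_0,r)$, and that $\mathcal U$ has a $2^{-j}r$-cover of size $e^{C\psi j}$ for every $j\ge1$. For $x\ge1$ with $\psi+x\le n$, with probability at least $1-Ce^{-x}$,
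$$\sup_{t\in\mathcal U}|D(t)-D(t_0)|\le C\kappa r\sqrt{(\psi+x)/n}.$$

**(F3)** ([20, Chapters 7 and 10].) An $r$-separated set satisfies $r\sqrt{\log|\mathcal U|}\le CW(\mathcal U)$. Also $W(F\mathcal U)\le\|F\|W(\mathcal U)$ for any matrix $F$, and $W(\mathcal S_{2s})\le C\sqrt{s\log N}$.

**(F4)** ([18], [1, Section 5.2].) Let $U,V$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $\varrho\in[0,1]$. Then $\mathbb Ef(U)f(V)\le\|f\|_{1+\varrho}^2$ for $f\ge0$. The channel from $U$ to $V$ contracts relative entropy with respect to the standard Gaussian by the factor $\varrho^2$. Hence mutual information satisfies $\mathsf I(V;O)\le\varrho^2\,\mathsf I(U;O)$ whenever $V$ and $O$ are independent given $U$.

**(F5)** ([6].) For $r\le m$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

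## A Proofs of Theorems 1–3 and Propositions 1–2

### A.1 Proof of Theorem 1

**(1) The earlier layers.** Let $k\ge2$. The eigengap and the definition of $\widehat P$ give
$$\tfrac g2\|\widehat P-P_{k-1}\|_F^2\le\operatorname{tr}\{M(P_{k-1}-\widehat P)\}\le\operatorname{tr}\{E_2(\widehat P-P_{k-1})\}.$$
The difference of projections has rank at most $2k$ and at most $2s_1$ nonzero rows. So the right side is at most $\sqrt{2k}\,\|\widehat P-P_{k-1}\|_F\sup_{t\in\mathcal S_{2s_1}}|t^TE_2t|$. Lemma 1 and Condition 3 yield $\|\widehat P-P_{k-1}\|=o_P(1)$. This is trivially true for $k=1$.

**(2) The initial estimate.** Apply Lemma 1 given fold 2. With high probability, $|t^TE_1t'|\le C_0\gamma$ for all $t\in\mathcal S_{2s}\cup\widehat P\mathcal S_{2s}$ and $t'\in\mathcal S_{2s}$. Then $(v,\lambda)$ is feasible, and
$$\|Hu\|_{(2s)}\vee\|\widehat PHu\|_{(2s)}\le2C_0\gamma .$$
Testing against $v$ gives $|(\lambda-\mu)u^Tv|\le2C_0\gamma$.

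The vector $h=u-(u^Tv)v$ is $2s$-sparse, and $Hh=Hu-(\lambda-\mu)(u^Tv)v$. Therefore
$$|h^T(2\widehat P-I)Hh|\le C\gamma\|h\| .$$
Since $h\perp v$ and $|\mu-\lambda|\le g/2$, we also have $h^T(2P_{k-1}-I)Hh\ge(g/2)\|h\|^2$. By part (1), $\|h\|\le C\gamma$. Thus $\|u-v\|+|\mu-\lambda|\le C\gamma$ with high probability.

**(3) The correction.** Put $H^*=M-\lambda I$. Since $H^*v=0$, consistency of $(u,\mu)$ implies
$$\|H\Pi-H^*\|=o_P(1),\qquad \sup_{t\in\mathcal T}|v^Tt|\le\|u-v\|=o_P(1). \tag{7}$$
Also $H^*(2P_{k-1}-I)\succeq g(I-vv^T)$. Hence (5) holds with high probability, with $\tau=1$.

Proposition 2 gives $\|\widehat w\|\le C$ and $\|R(\widehat w)\|_\infty=O_P(\sqrt{\log N/n})$. Both $R(\widehat w)$ and $\widehat w$ are orthogonal to $u$, so
$$|R(\widehat w)^Tv|\le\|R(\widehat w)\|_\infty\sqrt{2s}\,\|v-u\|=O_P(\gamma^2),\qquad |(\mu-\lambda)\widehat w^Tv|=O_P(\gamma^2).$$
Finally, $1-u^Tv=\|u-v\|^2/2=O_P(\gamma^2)$. Proposition 1 completes the proof. ∎

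### A.2 Proof of Theorem 2

By Lemma 3, $\|u-v\|=O_P(\rho)$ and $|\mu-\lambda|=O_P(\gamma)$. Thus (7) holds. We work on the event of Lemma 2 and choose $u_+\in\mathcal N$ with $\|u_+-v\|\le C_2\gamma$.

**(1) The dictionary.** Iterating Lemma 2 gives $|\mathcal N_j|\le e^{C\psi j}$. So $\sum_de^{-b_d}\le1$ for large $C_3$. Since $\psi\le Cn\gamma^2$, we have $\max_db_d\le Cn\gamma^2\log(1/\gamma)=o(n)$. This proves (2).

For $x\ge2$, a union bound gives
$$\mathbb P\big(\max_d|G^T\Pi d|/\sqrt{b_d}>x\big)\le2\sum_de^{-x^2b_d/2}\le2e^{1-x^2/2}.$$
It follows that $W(\mathcal T)\le C\sqrt n/L$.

**(2) Verification of (5).** Condition on folds 1–3. For $t\in\mathcal T$,
$$t^TH\Pi Tt=2g^{-2}\{\|\Pi Ht\|^2+(\Pi Ht)^TE_4t\}.$$
By (7), $\|\Pi Ht\|\ge g-o_P(1)$ uniformly. By (F3) and Lemma 1 with $x=n/L^2$, the second term in braces is uniformly at most $C/L$ in absolute value, with high probability. This proves the first inequality of (5) for large $L$. The second follows from the last claim of Lemma 1.

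Write $R=R(\widehat w)$. Proposition 2 now gives
$$\|\widehat w\|\le C\kappa,\qquad \max_d|d^TR|/\omega_d=O_P(\kappa). \tag{8}$$

Although $\widehat w$ may be long, it is bounded in any fixed direction. Let $y$ be determined by $M$ and folds 1–3. Lemma 1, applied to $\mathcal T$ and the single vector $\Pi y/\|y\|$, gives $\sup_{t\in\mathcal T}|y^T\Pi Tt|\le C\|y\|$ with high probability. Averaging over (3),
$$|y^T\widehat w|\le C\|y\| . \tag{9}$$

**(3) The remainder.** Since $R\perp u$,
$$R^Tv=R^T(v-u_+)+R^T(u_+-u).$$
The vector $v-u_+$ is $2s$-sparse and has norm $O(\gamma)$. The coordinate part of (8) bounds the first term by $O_P(\kappa\gamma^2)$. Inequality (9) with $y=H\Pi(v-u_+)$ bounds it by $O_P(\gamma)$. Hence it is $O_P\{\gamma\min(1,\kappa\gamma)\}$.

For the second term, fix $J\ge1$ and suppose $\|u_+-u\|\le2^J\rho$. This event has probability arbitrarily close to one for large $J$. For $J\le j\le j_*$, choose $t_j\in\mathcal N_j$ within $2^{-j}\rho$ of $u_+$. Since $\mathcal N$ is separated, $t_{j_*}=u_+$ for large $n$. Therefore
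$$u_+-u=(t_J-u)+\sum_{J<j\le j_*}(t_j-t_{j-1}).$$
Each nonzero summand is a multiple of a dictionary vector. By (8),
$$|R^T(u_+-u)|\le O_P\big(\kappa\sqrt{\psi/n}\big)\,\rho\Big\{2^{J+1}\sqrt J+3\sum_{j>J}2^{-j}\sqrt j\Big\}=O_P(\rho^2).$$

Finally, (9) with $y=v-u$ gives $(\mu-\lambda)\widehat w^Tv=O_P(\gamma\rho)$, and $1-u^Tv=O_P(\rho^2)$. Since $\rho^2\le2\gamma^2+2\kappa^2\psi/n$, Proposition 1 gives the expansion. Its leading term has conditional variance at most $C\kappa^2/n$, which proves the last claim. ∎

### A.3 Proof of Theorem 3

For the upper bounds, use an interval centered at $|\widehat\theta|$ whose length is a large multiple of the rate given by Theorem 1 or 2. Along a subsequence on which $\ell_n$ is bounded away from zero, use $[0,1]$ instead.

For the lower bounds we write $n$ for the total sample size, which changes only constants. Suppose that two priors on the class give constant values $\theta_0,\theta_1$ to the target. Suppose also that the resulting laws of the sample are within $1/4$ in total variation. Under the first prior, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is then at least $|\theta_0-\theta_1|/4$.

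We construct such a pair for each term of the rate, with the following conventions.

- We may condition a prior on an event of probability $1-o(1)$, and we may permute coordinates to match $a$.
- To raise the index of the target layer, we append independent coordinates of variance $2$ in PCA, or independent pairs $y=2x+e$ in regression.
- To fill the dimension, we append coordinates of variance $1/4$, or inactive features and responses.

Put $m=\lfloor N/5\rfloor$ and $s_0=\lfloor s/2\rfloor-2\asymp s$. A *random sparse direction* $\sigma$ has entries $s_0^{-1/2}$ on a uniformly chosen support of size $s_0$, and zeros elsewhere. We describe a single observation. The parameters $\sigma$, $\zeta$ and $B$ below are shared by all observations.

**(1) The term $n^{-1/2}$.** For a unit vector $\theta\in\mathbb R^2$, use the covariance $(I+\theta\theta^T)/2$, or the regression $y=\theta x+e$ with standard Gaussian noise. Compare $\theta=(1,0)$ with $\theta=(\sqrt{1-\epsilon^2},\epsilon)$. The Kullback–Leibler divergence is at most $Cn\epsilon^2$. Take $\epsilon=c/\sqrt n$ and apply Pinsker's inequality.

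**(2) The term $\gamma^2$.** Let $t,x_0,x_1,\eta_1,\eta_2,\eta_3$ and $G\in\mathbb R^m$ be independent and standard Gaussian. Let $\sigma\in\mathbb R^m$ be a random sparse direction, and put
$$\xi=\epsilon t+\beta\eta_1+\sqrt{1-\epsilon^2-\beta^2}\,\eta_2,\qquad x_H=\xi\sigma+(I-\sigma\sigma^T)G. \tag{10}$$
Then $x_H$ is standard Gaussian. Under the *null*, $x_H$ is replaced by an independent copy and everything else is kept.

Take $\beta=0$ and $\epsilon=c\gamma$. Over the sample, $\mathsf I(\xi;t)=-\frac n2\log(1-\epsilon^2)\le n\epsilon^2$. By Lemma 4, the laws of $(x_H,t)$ under (10) and under the null are within $1/10$.

For PCA, observe $(t,x_H/2)$. Let $(1,\varphi)$ be the leading eigenvector of
$$\begin{pmatrix}1&\epsilon/2\\ \epsilon/2&1/4\end{pmatrix},$$
with eigenvalue $\mu_*=1+O(\epsilon^2)$. Then $\varphi\asymp\epsilon$. The first component is proportional to $(1,\varphi\sigma)$. Its first loading differs from the null value $1$ by order $\epsilon^2$.

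For regression, use features $(x_1,x_H)$ and responses $(x_1+t,\ t+\eta_3)$. The columns of $\mathbf C$ are $(1,\epsilon\sigma)$ and $(0,\epsilon\sigma)$, so
$$\mathbf C^T\mathbf C=\begin{pmatrix}1+\epsilon^2&\epsilon^2\\ \epsilon^2&\epsilon^2\end{pmatrix}.$$
The second response has loading of order $\epsilon^2$, compared with zero under the null.

Parts (1) and (2) prove the lower bounds in (a) and in the first half of (c). If $m<2n$, then $\ell_n\asymp n^{-1/2}+\gamma^2$, and they prove all remaining claims. From now on assume $m\ge2n$, so that $\kappa^2\asymp m/n$. Draw $\zeta\in\mathbb R^m$ from the prior of Lemma 5. With high probability, $\|\zeta\|=1+o(1)$ and $\|\zeta\|_0\le2n$.

**(3) The term $\gamma\min(1,\kappa\gamma)$.** In (10), take $\epsilon=c\gamma$ and $\beta=c\min(1,\gamma\sqrt{m/n})$. Add the variables
$$y_D=\zeta(x_0+\eta_1)+e_D,\qquad e_D\sim N(0,I_m).$$
Given $(\sigma,\zeta)$, the nonzero cross-covariances among $t,x_0,x_H,y_D$ are
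$$\operatorname{Cov}(x_H,t)=\epsilon\sigma,\qquad \operatorname{Cov}(y_D,x_0)=\zeta,\qquad \operatorname{Cov}(y_D,x_H)=\beta\zeta\sigma^T .$$

We first bound the information about $\xi$. In this calculation, symbols denote full samples and $\zeta$ is integrated out. Put $\xi'=(\xi-\epsilon t)/\sqrt{1-\epsilon^2}$. The variable $t$ is independent of $(\xi',x_0,y_D)$. The chain rule and (F4) give
$$\mathsf I(\xi;t,x_0,y_D)=\mathsf I(\xi;t)+\mathsf I(\xi';x_0,y_D)\le n\epsilon^2+2\beta^2\,\mathsf I(\eta_1;y_D\mid x_0).$$
By Lemma 5, the last information is at most $\mathbb E\,\mathrm{KL}(\mathbb P_{x_0+\eta_1},\mathbb P_0)\le Cn^2/m$. The total is therefore at most $Cc^2s\log N$. For small $c$, Lemma 4 shows that the alternative and the null are within $1/10$.

For PCA, observe $(t,\sqrt{\mu_*}\,x_0,x_H/2,y_D/2)$. Direct multiplication shows that
$$\Big(1,\ -\frac{\beta\varphi}{2\sqrt{\mu_*}},\ \varphi\sigma,\ 0\Big)$$
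is an eigenvector of its covariance, with eigenvalue $\mu_*$. Under the null, $(1,0,0,0)$ is an eigenvector with eigenvalue $1$.

At $\epsilon=\beta=0$ and $\|\zeta\|=1$, the eigenvalues are $(7+\sqrt{17})/8$, $1$, $(7-\sqrt{17})/8$ and $1/4$. The first three are simple. By Weyl's inequality, for small $c$ the vectors just found are second eigenvectors and satisfy Condition 2. Their second loadings differ by order $\epsilon\beta$.

For regression, put $d_*=\sqrt{1+\epsilon^2}$. Use features $(x_1,x_0,x_H)$ and responses $(x_1+t,\ d_*x_0+\eta_3,\ y_D)$. Then $\Sigma_x=I$ and
$$\mathbf C=\begin{pmatrix}1&0&0\\0&d_*&\zeta^T\\ \epsilon\sigma&0&\beta\sigma\zeta^T\end{pmatrix}.$$
The vectors $l=(1,-\epsilon\beta,\epsilon\sigma)$ and $r=(d_*,-\epsilon\beta,0)$ satisfy $\mathbf Cr=d_*l$ and $\mathbf C^Tl=d_*r$. Under the null, the last block row vanishes and $(e_1,e_1)$ is a singular pair.

The unperturbed nonzero singular values are $\sqrt2$ and $1$. So both pairs are second layers and satisfy Condition 2. The second response loadings again differ by order $\epsilon\beta\asymp\gamma\min(1,\kappa\gamma)$.

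**(4) The term $\kappa/\sqrt n$.** Let $B$ be an $m\times r$ matrix with unit null vector $\theta$ and all other singular values in $[1/2,2]$. Let $x\sim N(0,I_r)$ and $y_D=Bx+e_D$.

For PCA, observe $(x,y_D/2)$. The vector $(\theta,0)$ has eigenvalue $1$. Each nonzero singular value $b$ of $B$ contributes the block
$$\begin{pmatrix}1&b/2\\ b/2&(1+b^2)/4\end{pmatrix}.$$
Its eigenvalues satisfy $\lambda_+\lambda_-=1/4$ and $(\lambda_+-1)(1-\lambda_-)=b^2/4$. Hence $\lambda_+\ge17/16$ and $\lambda_-\le1/4$. All remaining eigenvalues equal $1/4$.

For regression, use features $x$ and responses $(x+e,y_D)$, with independent $e\sim N(0,I_r)$. Then $\mathbf C\mathbf C^T=I+B^TB$. The $r$th singular value is $1$, with singular vectors $\theta$ and $(\theta,0)$. In both models, Condition 2 holds for layer $r$ whenever $\|\theta\|_0\le s/2$.

Now take $r=2$ and $B=\zeta\theta_\perp^T$, where $\theta_\perp$ is $\theta$ rotated by a right angle. Compare the two values of $\theta$ from part (1). By Lemma 5, the divergence is at most $C\epsilon^2n^2/m$. We may therefore take $\epsilon=c\min(1,\sqrt m/n)$.

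This proves the displayed bounds in (b). The two sides match if $k$ is bounded, $N=O(n)$ or $\kappa\psi=O(\sqrt n)$, because the third term of (6) is then dominated after truncation at one.

In parts (3) and (4), the earlier layers use at most $2n+s+2k+4$ coordinates. Restoring the sample size $6n$ and using $s=o(n)$ gives the second half of (c).

**(5) The term $\kappa^2\psi/n$.** Suppose $k\ge s^{2+\delta}$. By passing to subsequences, we may assume $k\to\infty$. Use the models of part (4) with $r=k$. Let the rows of $B$ be i.i.d. $N(0,\Gamma/m)$, where
$$\Gamma=\begin{pmatrix}\operatorname{diag}(\epsilon^2,1)&b\sigma^T\\ \sigma b^T&I_{k-2}\end{pmatrix}$$
and $\sigma\in\mathbb R^{k-2}$ is a random sparse direction.

Compare $b=(\epsilon,0)$ with $b=(\epsilon\sqrt{1-\epsilon^2},\epsilon)$. The corresponding null vectors of $\Gamma$ are
$$(1,0,-\epsilon\sigma)\qquad\text{and}\qquad(\sqrt{1-\epsilon^2},\epsilon^2,-\epsilon\sigma).$$
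Their second loadings differ by order $\epsilon^2$. All other eigenvalues of $\Gamma$ are $1+O(\epsilon)$. By (F5) and $k\le N/100$, the matrix $B$ meets the requirements of part (4) with high probability when $\epsilon$ is small.

Let $X$ be the $n\times k$ sample of $x$. By (F5), $\|X\|^2\le5n$ with high probability. On that event, the sample of $y_D$ can be simulated from $X$ and $\widetilde B=B+G'/\sqrt{5n}$, where $G'$ is a standard Gaussian matrix. To do so, add independent $N(0,I-XX^T/(5n))$ columns to $X\widetilde B^T$. It therefore suffices to compare the laws of $\widetilde B$.

Given $\sigma$, the $m$ rows of $\sqrt{5n}\,\widetilde B$ are i.i.d. $N(0,I+\vartheta\Gamma)$, with $\vartheta=5n/m$. We apply Lemma 4 with $O$ equal to the first two columns, and with the remaining columns divided by $\sqrt{1+\vartheta}$. The mutual information is at most
$$-\tfrac m2\log(1-\vartheta^2\|b\|^2)\le Cn^2\epsilon^2/m .$$
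The law of $O$ is the same for both choices of $b$. For $\epsilon^2=c\min(1,ms\log k/n^2)$, both mixtures are thus within $1/10$ of the same product law. Since $ms\log k/n^2\asymp\kappa^2\psi/n$, the proof is complete. ∎

### A.4 Proof of Proposition 1

We have $\Pi v=v-(u^Tv)u$, $Hv=(\lambda-\mu)v$ and $w^THu=w^TMu$. Hence
$$R(w)^Tv=a^Tv-(u^Tv)a^Tu-(\lambda-\mu)w^Tv+(u^Tv)w^TMu .$$
Rearranging gives the identity. ∎

### A.5 Proof of Proposition 2

By (5), $\|w_i\|\le C\tau$, which proves the first claim. Moreover,
$$f_i^T(a-Hw_i)\le L. \tag{11}$$
If $\|f_i\|\le L$, this holds because $w_i=0$. Otherwise, (5) gives $f_i^THw_i\ge\|f_i\|\ge f_i^Ta$.

Let $\mathbb E_i$ denote expectation given the observations before $A_i$. Write $p_{i+1,d}=p_{i,d}e^{X_d}$. Conditionally, $\|X_d\|_{\psi_1}\le C\omega_d$, with $C$ independent of $C_1$ once $C_1\omega_d\le1$.

A variable with small $\psi_1$-norm satisfies $\mathbb Ee^X\le1+\mathbb EX+C\|X\|_{\psi_1}^2$. Since $\max_d\omega_d\to0$,
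$$\mathbb E_i\sum_dp_{i+1,d}\le\sum_dp_{i,d}+\Big(\sum_dp_{i,d}\,\omega_d^2\Big)\big\{\tau^{-1}f_i^T(a-Hw_i)-C_1+C\big\}.$$
By (11), $\sum_dp_{i,d}$ is a supermartingale when $C_1\ge L+C$. Its initial value is at most one. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\tau^{-1}\omega_d\,d^TS_n\le(C_1+1)b_d+x\qquad\text{for all }d .$$

Next, $nR(\widehat w)=S_n+U$, where $U=\sum_i\Pi(A_i-M)w_i$ is a sum of martingale differences. The same moment inequality gives $\mathbb E\exp(\tau^{-1}\omega_dd^TU)\le e^{Cb_d}$. By (2) and a union bound, with probability at least $1-e^{-x}$,
$$\tau^{-1}\omega_d\,d^TU\le(C+1)b_d+x\qquad\text{for all }d .$$

Add the two bounds and use $b_d=n\omega_d^2\ge1$. This gives $d^TR(\widehat w)\le(C+2x)\tau\omega_d$ for all $d$. Symmetry of $\mathcal D$ completes the proof. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Condition 1. Let $\mathcal U,\mathcal V$ be fixed subsets of a ball of fixed radius about zero. For $x\ge1$, put $\varepsilon=\{W(\mathcal U)+W(\mathcal V)+\sqrt x\}/\sqrt n$. With probability at least $1-Ce^{-x}$,*
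$$\sup_{t\in\mathcal U,\,t'\in\mathcal V}|t^TE_jt'|\le C(\varepsilon+\varepsilon^2).$$
*If $W(\mathcal U)\le C\sqrt n$, then also $\sup_{t\in\mathcal U}\|\widehat M_jt\|\le C\kappa$ with high probability.*

*Proof.* For the first claim, apply (F1) to the vector $(z,z')$ and use
$$4(t^Tz)(t'^Tz')=(t^Tz+t'^Tz')^2-(t^Tz-t'^Tz')^2 .$$
For the second, let $Z,Z'$ be the data matrices of fold $j$. By (F1) with $x=n$, both have operator norm at most $C\kappa\sqrt n$. Likewise $\|Zt\|\vee\|Z't\|\le C\sqrt n$ on $\mathcal U$. Now use $\widehat M_jt=(Z^TZ't+Z'^TZt)/(2n)$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Under Conditions 1 and 2, the following hold on an event of high probability determined by fold 1.*

*(i) The pairs $(\pm v,\lambda)$ belong to $\mathcal K$, and every $(u,\mu)\in\mathcal K$ satisfies $\|(M-\mu I)u\|_{(2s)}\le2C_0\gamma$.*

*(ii) For every $u_0\in\mathcal N$ and $r>0$, the set $\mathcal N\cap B(u_0,2r)$ has an $r$-cover by at most $e^{C\psi}$ points of $\mathcal N$.*

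*Proof.* Part (i) follows from Lemma 1 with $\mathcal U=\mathcal V=\mathcal S_{2s}$ and $x=s\log N$.

For (ii), take distinct $u,u'\in\mathcal N$, with corresponding values $\mu,\mu'$, and put $\Delta=u-u'$. Then $\Delta^Tu=-\Delta^Tu'=\|\Delta\|^2/2$. By (i) and the choice of $C_2$,
$$\Delta^TM\Delta\ge\frac{\mu+\mu'}2\|\Delta\|^2-4C_0\gamma\|\Delta\|\ge\Big(\lambda-\frac{3g}4\Big)\|\Delta\|^2 .$$
On the other hand, $\Delta^TM\Delta\le(\lambda-g)\|\Delta\|^2+C\|P_k\Delta\|^2$. Hence $\|P_k\Delta\|\ge c\|\Delta\|$.

Let $\mathcal P$ be a maximal $r$-separated subset of $\mathcal N\cap B(u_0,2r)$. It is an $r$-cover, and its image under $P_k$ is $cr$-separated. By (F3),
$$cr\sqrt{\log|\mathcal P|}\le\mathbb E\max_{u\in\mathcal P}|G^TP_k(u-u_0)|\le2r\,\mathbb E\|P_kG\|_{(2s)} .$$

It remains to show that $\mathbb E\|P_kG\|_{(2s)}^2\le C\psi$. This expectation is at most $k$, which suffices when $k\le s$. For $k>s$, note that the coordinates of $P_kG$ have variances at most one, summing to $k$. For $y>0$, convexity gives
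$$\mathbb E\|P_kG\|_{(2s)}^2\le2sy+k\,\mathbb E(G_1^2-y)_+\le2sy+2ke^{-y/2}.$$
Take $y=2\log(k/s)$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Under the assumptions of Theorem 2, the initial estimate of SBIL satisfies $\min_\pm\|u\mp v\|=O_P(\rho)$ and $|\mu-\lambda|=O_P(\gamma)$.*

*Proof.* Condition on fold 1 and the event of Lemma 2. Choose $u_\pm\in\mathcal N$ within $C_2\gamma$ of $\pm v$. Put $F=M-\lambda_0I$ and $Q(t)=\|Ft\|^2$.

The matrix $F^2$ has eigenvalue at most $g^2/16$ at $v$, and all its other eigenvalues are at least $9g^2/16$. For unit vectors $t$, therefore,
$$Q(t)-Q(v)\asymp\min_\pm\|t\mp v\|^2 . \tag{12}$$

Write
$$D(t)=\widehat Q(t)-Q(t)=(Ft)^TE_2t+\{(F+E_2)t\}^TE_3t .$$
By Lemma 1, with high probability $\|(F+E_2)h\|\le C\kappa\|h\|$ for all $2s$-sparse $h$. So each term of $D$ satisfies the increment condition of (F2) up to a constant, the second one conditionally on fold 2. Lemma 2 supplies the covering condition.

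Apply (F2) with $r=2^j\rho$ and $x=j$, for all $j\ge J$ with $2^j\rho\le4$. These indices are $O(\log n)$. With probability at least $1-Ce^{-J}-o(1)$,
$$\sup_{t\in\mathcal N\cap B(u_\pm,2^j\rho)}|D(t)-D(u_\pm)|\le C2^j\sqrt j\,\rho^2\qquad\text{for all such }j .$$

Suppose $u^Tv\ge0$; the other case is symmetric. Suppose also that $2^{j-1}\rho<\|u-u_+\|\le2^j\rho$ for some $j\ge J$. For large $J$, (12) gives $Q(u)-Q(u_+)\ge c4^j\rho^2$. But $\widehat Q(u)\le\widehat Q(u_+)$ bounds this difference by $C2^j\sqrt j\,\rho^2$. This is a contradiction for large $J$, which proves the first claim.

The second claim follows from $|(\lambda-\mu)u^Tv|\le2C_0\gamma$, a consequence of Lemma 2(i). ∎

### B.4 Lemma 4 and its proof

**Lemma 4.** *Let $\xi\sim N(0,I_{n'})$, and let $O$ be any random element. Independently of these, draw a random sparse direction $\sigma\in\mathbb R^{m'}$ and an $n'\times m'$ standard Gaussian matrix $G$. Put*
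$$X=\xi\sigma^T+G(I-\sigma\sigma^T).$$
*Suppose $m'\to\infty$ and $s_0^{2+\delta}=O(m')$. There is $c_\delta>0$ such that, if $\mathsf I(\xi;O)\le c_\delta s_0\log m'$, then the laws of $(X,O)$ and $(G,O)$ are eventually within $1/10$ in total variation.*

*Proof.* Let $f(\xi,O)$ be the density of the joint law of $(\xi,O)$ with respect to the product of its marginals. Given $\sigma$, the likelihood ratio of $(X,O)$ with respect to the law of $(G,O)$ is $f(X\sigma,O)$.

Put $J=100\{\mathsf I(\xi;O)+1\}$ and $\widetilde f=f\,1\{f\le e^J\}$. Under the joint law, $\mathbb E(\log f)_+\le\mathsf I(\xi;O)+1$. By Markov's inequality, the truncation removes mass at most $0.01$.

Take the remaining expectations under the product law, and let $\Lambda=\mathbb E_\sigma\widetilde f(G\sigma,O)$. For two directions $\sigma,\sigma'$, the vectors $G\sigma$ and $G\sigma'$ have correlation $\varrho=\sigma^T\sigma'\in[0,1]$. Given $O$, we have $\mathbb E\widetilde f^{\,1+\varrho}\le e^{\varrho J}$. Thus (F4) yields
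$$\mathbb E\,\widetilde f(G\sigma,O)\widetilde f(G\sigma',O)\le e^{2\varrho J}.$$

For independent $\sigma,\sigma'$, the overlap $s_0\varrho$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(s_0,s_0/m')$ [9]. Hence
$$\mathbb E\Lambda^2\le\exp\Big(\frac{s_0^2}{m'}e^{2J/s_0}\Big)=1+o(1),$$
provided $200c_\delta<\delta/(2+\delta)$.

Since $\mathbb E\Lambda\ge0.99$, we get $\mathbb E(\Lambda-1)^2\le0.02+o(1)$. The total variation distance is at most $(\sqrt{0.02}+0.01)/2+o(1)$, which is eventually below $1/10$. ∎

### B.5 Lemma 5 and its proof

**Lemma 5.** *Let $m\ge2n$. Let $\zeta\in\mathbb R^m$ have independent entries, equal to $\pm n^{-1/2}$ with probability $n/(2m)$ each and to zero otherwise. For $f\in\mathbb R^n$, let $\mathbb P_f$ be the law of $f\zeta^T+G$, where $G$ is an independent standard Gaussian matrix.*

*Suppose the pairs $(f_i,f_i')$ are i.i.d. centered Gaussian, with marginal variances at most $2$ and $\mathbb E(f_1-f_1')^2=\epsilon^2$. Then, for large $n$,*
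$$\mathbb E\,\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le C\epsilon^2n^2/m .$$

*Proof.* Fix $f,f'$, and put $\pi=n/m$ and $r=\|f\|\vee\|f'\|$. Under $\mathbb P_f$ the columns are independent. Each has density $1-\pi+\pi L_f\ge1/2$ relative to the standard Gaussian, where
$$L_f(y)=e^{-\|f\|^2/(2n)}\cosh(f^Ty/\sqrt n).$$
Under the standard Gaussian, $\mathbb EL_fL_{f'}=\cosh(f^Tf'/n)$. Bounding the divergence of each column by its chi-square divergence gives
$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le2m\pi^2\sum_{j\ge1}\frac{\|f^{\otimes2j}-f'^{\otimes2j}\|^2}{n^{2j}(2j)!}\le\frac{4r^2\|f-f'\|^2}{m}\cosh\Big(\frac{r^2}{n}\Big).$$
The last step uses $\|f^{\otimes2j}-f'^{\otimes2j}\|\le2j\,r^{2j-1}\|f-f'\|$ and $(2j)^2/(2j)!\le2/(2j-2)!$.

The $L^3$ norms of $r^2$, $\|f-f'\|^2$ and $\cosh(r^2/n)$ are $O(n)$, $O(n\epsilon^2)$ and $O(1)$, respectively. Hölder's inequality completes the proof. ∎
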